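# Detecting non-monotone dependence in high dimensions with sums of squared Kendall's taus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of squared Kendall's taus is a standard statistic for testing independence of $m$ variables from $n$ observations. It is a biased estimator of its population analogue, and we ask what the bias measures. We prove a deterministic inequality that bounds the bias term from below by the sum of the Bergsma–Dassios covariances. Consequently, whenever $m$ and $n$ tend to infinity, the usual test is consistent against every distribution with continuous margins whose average pairwise $\tau^*$ is bounded away from zero, even if all population Kendall's taus vanish. Its exact separation rate is $\min(m^{-1/2},n/m)+n^{-2}$, which is minimax optimal for $m\ge n^3$. Consistency extends to all non-degenerate positive semidefinite rank kernels. It fails for the unbiased version of the statistic, and it holds for Spearman's rho if and only if $m/n^2\to\infty$.

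## 1. Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a random vector $\mathbf X=(X^{(1)},\dots,X^{(m)})$ with continuous margins. We study the power of rank tests of
$$H_0:\ X^{(1)},\dots,X^{(m)}\text{ are mutually independent}$$
when $m=m(n)$ tends to infinity with $n$ at an arbitrary speed.

Most tests for this problem aggregate pairwise measures of dependence. Schott (2005) summed squared Pearson correlations, and Han et al. (2017) took maxima of rank correlations. Leung and Drton (2018) derived normal limits for sums of rank correlations and of their squares. Later work treats spectral statistics (Li et al., 2021) and other norms (Zhao et al., 2026). The power guarantees for Kendall's tau in Leung and Drton (2018) and Chakraborty and Das (2026) require the population coefficients to be large enough. Since these can vanish under non-monotone dependence, Yao et al. (2018) and Drton et al. (2020) turned to measures that vanish only under independence.

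We show that, against dependence shared by many pairs, Kendall's tau does not have this defect. Write $\tau^{(pq)}$ for the sample Kendall's tau of variables $p$ and $q$, and $t^{*(pq)}$ for the sample version of the $\tau^*$ of Bergsma and Dassios (2014). Among the statistics of Leung and Drton are
$$S_\tau=\sum_{p<q}\Big\{(\tau^{(pq)})^2-\frac{2(2n+5)}{9n(n-1)}\Big\},\qquad Z_{t^*}=\sum_{p<q}t^{*(pq)},$$
and the unbiased estimator $T_\tau$ of $\sum_{p<q}(\mathbb E\tau^{(pq)})^2$. In their Table 3, $S_\tau$ and $T_\tau$ behave alike for Gaussian data but not otherwise. For weakly correlated multivariate $t$ data with $n=64$ and $m=256$, the reported powers are $0.998$ and $0.078$. Which kinds of dependence, then, does the bias of $S_\tau$ detect?

Our answer rests on an inequality that links the three statistics. For $n\ge4$ and all data without ties,
$$S_\tau\ \ge\ \frac{(n-2)(n-3)}{n(n-1)}\,T_\tau+\frac{4(n-2)}{3n(n-1)}\,\big(Z_{t^*}-m\big).\tag{1.1}$$
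For one pair, the last term is negative. However, $Z_{t^*}$ has of order $m^2$ summands, so in high dimensions it overtakes the loss $m$, whatever the form of the dependence. We use (1.1) to find the exact rate at which $S_\tau$ detects pairwise dependence, with no assumption beyond continuous margins.

It is known that a common random scale affects statistics built from sample covariances (Li and Yao, 2018). The present effect persists in examples where the variables and their squares are all uncorrelated. It runs opposite to the finding of Zhu et al. (2020) that the distance covariance of two high-dimensional vectors can reduce to a linear measure. We know of no earlier uniform power guarantee for a Kendall or Spearman sum test that allows all the population coefficients to vanish.

Section 2 presents rank correlations as inner products, and Section 3 proves (1.1). Section 4 gives the separation rate for Kendall's tau, and Section 5 treats other statistics. A discussion follows in Section 6. Longer arguments are in the appendices.

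### 1.1. Notational convention

As only ranks are used, we take each $X^{(p)}$ to be uniform on $[0,1]$. Expectation under $H_0$ is written $\mathbb E_0$, and $I(\cdot)$ is an indicator. We put $\operatorname{av}_p=m^{-1}\sum_p$ and $\operatorname{av}_{p,q}=m^{-2}\sum_{p,q}$, where the terms $p=q$ are included. The set $\mathcal P(n,k)$ consists of the increasing $k$-tuples from $\{1,\dots,n\}$. For $\mathbf i\in\mathcal P(n,k)$, the rank vector of $(X_i^{(p)})_{i\in\mathbf i}$ is the permutation $\mathbf r^{(p)}_{\mathbf i}\in\mathfrak S_k$. Constants $C$ depend at most on the kernel in use.

All limits are taken as $m,n\to\infty$. Uniform statements are proved along arbitrary sequences of distributions, and we pass to subsequences when convenient.

## 2. Rank correlations as inner products

A *kernel* of degree $k$ is a function $h(\mathbf r,\mathbf s)$ on $\mathfrak S_k\times\mathfrak S_k$ that has mean zero and is unchanged when the entries of $\mathbf r$ and $\mathbf s$ are permuted in the same way. It defines
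$$h^{(pq)}_{\mathbf i}=h\big(\mathbf r^{(p)}_{\mathbf i},\mathbf r^{(q)}_{\mathbf i}\big),\qquad U_h^{(pq)}=\binom nk^{-1}\sum_{\mathbf i\in\mathcal P(n,k)}h^{(pq)}_{\mathbf i}.$$
Let $\zeta_c^h=\mathbb E_0[h^{(12)}_{\mathbf i}h^{(12)}_{\mathbf j}]$ for $|\mathbf i\cap\mathbf j|=c$. The kernel is *non-degenerate* if $\zeta_1^h>0$.

We call $h$ *positive semidefinite* if it is so as a symmetric $k!\times k!$ matrix. Then $h(\mathbf r,\mathbf s)=\langle\varphi(\mathbf r),\varphi(\mathbf s)\rangle$ for a vector-valued $\varphi$ with mean zero and constant norm. This view of rank correlations goes back to Daniels (1944).

*Example 2.1 (Kendall's tau).* Here $k=2$ and $\varphi(\mathbf r)=\operatorname{sgn}(r_1-r_2)$.

*Example 2.2 (Median concordance).* Let $B_{i;jl}$ indicate that observation $i$ lies between observations $j$ and $l$. Take $k=3$ and
$$\varphi=\big(B_{1;23}-\tfrac13,\ B_{2;13}-\tfrac13,\ B_{3;12}-\tfrac13\big).$$
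The kernel is $2/3$ if the same observation is the median in both coordinates, and $-1/3$ otherwise. It is non-degenerate, and we write $b^{(pq)}$ for its U-statistic.

*Example 2.3 (Bergsma and Dassios' $t^*$).* Exactly one of the splits $12|34$, $13|24$, $14|23$ separates the two smaller from the two larger of four numbers. Let $\sigma_P=I(P\text{ is that split})-1/3$. The kernel of $t^*$ is obtained from $\varphi=(\sigma_P)_P$. We write $\tau^{*(pq)}=\mathbb E\,t^{*(pq)}$.

*Example 2.4 (Spearman's rho).* The coefficient $\rho^{(pq)}$ is the inner product of the centered and normalized rank vectors. By Hoeffding (1948a),
$$\rho^{(pq)}=\frac{n-2}{n+1}\hat\rho^{(pq)}+\frac3{n+1}\tau^{(pq)},\tag{2.1}$$
where $\hat\rho$ is the U-statistic with the non-degenerate kernel $\frac12\sum_{\pi\in\mathfrak S_3}\operatorname{sgn}(r_{\pi_1}-r_{\pi_2})\operatorname{sgn}(s_{\pi_1}-s_{\pi_3})$.

Examples 2.2 and 2.3 are related by the identity
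$$B_{1;34}+B_{2;34}+B_{3;12}+B_{4;12}=\tfrac43-2\sigma_{12|34}.\tag{2.2}$$
Indeed, the left side counts the endpoints of two intervals that lie inside the other interval. The count is $0$ for disjoint intervals and $2$ for crossing or nested ones.

Now let $G^{(pq)}(s,t)=P(X^{(p)}\le s,X^{(q)}\le t)-st$. The measures of Hoeffding (1948b) and Blum et al. (1961) are
$$D^{(pq)}=\mathbb E\,G^{(pq)}(X^{(p)},X^{(q)})^2,\qquad R^{(pq)}=\iint G^{(pq)}(s,t)^2\,ds\,dt.$$
We also define
$$e(y;x)=I(y\le x)-x,\qquad \gamma(x;y,z)=e(y;x)e(z;x),\qquad \kappa(y,z)=\int_0^1\gamma(x;y,z)\,dx,$$
and abbreviate $\gamma_{i;jl}=\gamma(x_i;x_j,x_l)$ and $\kappa_{ij}=\kappa(x_i,x_j)$.

**Lemma 2.1.** *For distinct $x_1,\dots,x_4\in[0,1]$,*
$$\sigma_{12|34}=\gamma_{1;34}+\gamma_{2;34}+\gamma_{3;12}+\gamma_{4;12}-\kappa_{13}-\kappa_{14}-\kappa_{23}-\kappa_{24}.\tag{2.3}$$
*Moreover, for all $p,q$, including $p=q$,*
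$$\tau^{*(pq)}=12D^{(pq)}+24R^{(pq)},\qquad D^{(pq)}\le\|G^{(pq)}\|_\infty^2\le\big(3R^{(pq)}\big)^{1/2}.\tag{2.4}$$

The equality in (2.4) is known (Yanagimoto, 1970; Drton et al., 2020). It shows that $\tau^{*(pq)}\ge0$, with equality only for an independent pair. Appendix B proves the whole lemma.

We measure the strength of an alternative by
$$\Delta=\binom m2^{-1}\sum_{p<q}\tau^{*(pq)}\in[0,2/3].$$
A bar denotes $\operatorname{av}_{p,q}$. Thus $\bar\tau^*=(1-1/m)\Delta+2/(3m)$, and (2.4) gives
$$\Delta\le\bar\tau^*\le C\bar R^{1/2}.\tag{2.5}$$

## 3. Test statistics

### 3.1. Three types of sums

For $n\ge2k$, let $V_c^{(pq)}$ be the average of $h^{(pq)}_{\mathbf i}h^{(pq)}_{\mathbf j}$ over all $\mathbf i,\mathbf j$ with $|\mathbf i\cap\mathbf j|=c$. The statistics of Leung and Drton are
$$S_h=\sum_{p<q}\big\{(U_h^{(pq)})^2-\mathbb E_0(U_h^{(pq)})^2\big\},\qquad T_h=\sum_{p<q}V_0^{(pq)},\qquad Z_h=\sum_{p<q}U_h^{(pq)}.$$
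The statistic $S_\rho$ is defined like $S_h$, with $\mathbb E_0(\rho^{(pq)})^2=1/(n-1)$. Expanding the square gives
$$S_h=\sum_{c=0}^kw_c\sum_{p<q}\big(V_c^{(pq)}-\zeta_c^h\big),\qquad w_c=\binom kc\binom{n-k}{k-c}\Big/\binom nk.\tag{3.1}$$

Fix $\alpha\in(0,1/2)$, and let $z$ be the standard normal $(1-\alpha)$-quantile. For non-degenerate $h$, the critical value is $k^2\zeta_1^hz\,m/n$ for $S_h$ and $T_h$, and $kz\,m\sqrt{\zeta_1^h/(2n)}$ for $Z_h$. For $S_\rho$ it is $z\,m/n$. The test $\phi_\alpha(S)$ rejects when $S$ exceeds its critical value. It has asymptotic size $\alpha$ by Theorem 4.1 and Corollary 4.2 of Leung and Drton (2018).

### 3.2. The bias of the plug-in statistic

The following theorem implies (1.1).

**Theorem 3.1.** *For $n\ge4$ and all data without ties,*
$$S_\tau=\frac{(n-2)(n-3)}{n(n-1)}\,T_\tau+\frac{16(n-2)}{3n(n-1)}\,Z_b,\tag{3.2}$$
*and the $m\times m$ matrix $\big(4b^{(pq)}-t^{*(pq)}\big)$ is positive semidefinite. In particular, $4Z_b\ge Z_{t^*}-m$.*

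*Proof.* We have $\operatorname{sgn}(x_i-x_j)\operatorname{sgn}(x_i-x_l)=1-2B_{i;jl}$, and the three indicators of a triple sum to one. For Kendall's kernel, therefore, $V_1^{(pq)}=\frac19+\frac43b^{(pq)}$. Also $V_2^{(pq)}=1$, so (3.1) yields (3.2).

The matrix in question is the average of the corresponding matrices over all subsamples of size four. We may thus assume $n=4$. Let $\beta^{(p)}\in\mathbb R^{12}$ list the numbers $B_{i;jl}-1/3$ for variable $p$, so that $4b^{(pq)}=\langle\beta^{(p)},\beta^{(q)}\rangle$.

The three splits $P$ partition the twelve coordinates into groups of four, as on the left of (2.2). Let $\mathbf e_P$ equal $1/2$ on the group of $P$ and zero elsewhere. These vectors are orthonormal, and (2.2) says that $\langle\beta^{(p)},\mathbf e_P\rangle=-\sigma_P^{(p)}$. Hence $(4b^{(pq)}-t^{*(pq)})$ is the Gram matrix of the components of the $\beta^{(p)}$ orthogonal to all $\mathbf e_P$. Its diagonal entries equal $2$, and summing all entries gives the last claim. ∎

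Taking expectations gives a statement about just three observations.

**Corollary 3.2.** *Let $\Xi$ be the fraction of the $m$ coordinates in which $\mathbf X_1$ lies between $\mathbf X_2$ and $\mathbf X_3$. Then $\Delta\le12\operatorname{Var}(\Xi)$.*

*Proof.* We have $3\operatorname{Var}(\Xi)=\operatorname{av}_{p,q}\mathbb E\,b^{(pq)}\ge\bar\tau^*/4$. ∎

Thus, if $\Xi$ concentrates at $1/3$, almost all pairs of variables are nearly independent. There is no analogue for a single pair, whose independence is determined by the rank patterns of four observations but not of three (Yanagimoto, 1970; Král' and Pikhurko, 2013).

By (3.2), the bias term shifts the mean of $S_\tau$ by about $6m$ times the average of $\mathbb E\,b^{(pq)}$ over $p<q$, in units of the null standard deviation. The shift is proportional to $m$ and nearly free of $n$, in agreement with the simulations quoted above.

## 4. Power of the Kendall test

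For $\epsilon\in(0,2/3]$, define the worst-case power
$$\beta_n(S,\epsilon)=\inf\mathbb E[\phi_\alpha(S)].$$
The infimum runs over all distributions on $\mathbb R^m$ with continuous margins and $\Delta\ge\epsilon$.

**Theorem 4.1.** *Let $m,n\to\infty$, and put*
$$\delta_n=\min\Big(\frac1{\sqrt m},\frac nm\Big)+\frac1{n^2}.$$

*(i) If $\epsilon_n/\delta_n\to\infty$, then $\beta_n(S_\tau,\epsilon_n)\to1$.*

*(ii) If $\epsilon_n/\delta_n\to0$, then $\limsup\beta_n(S_\tau,\epsilon_n)\le1/2$.*

*(iii) If $n^2\epsilon_n\to0$, then every test of asymptotic size $\alpha$ has worst-case power at most $\alpha+o(1)$ over $\Delta\ge\epsilon_n$.*

The rate is $m^{-1/2}$ for $m\le n^2$, then $n/m$ for $n^2\le m\le n^3$, and $n^{-2}$ beyond. In the last range no test has a better rate than $S_\tau$, not even one built from $t^*$.

*Proof of Theorem 4.1(i).* Put $\nu_n=\min(m^{3/2}/n,m)$, and take any sequence of distributions with $\Delta\ge\epsilon_n$. Then $m\Delta\to\infty$ and $n^2\Delta\to\infty$. By Lemma A.1, the negative part of $T_\tau$ is $O_P(\nu_n)$. By Lemma A.2, $Z_{t^*}=(1+o_P(1))m^2\Delta/2$. So (1.1) gives
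$$S_\tau\ge\Big(\frac23+o_P(1)\Big)\frac{m^2\Delta}n-O_P(\nu_n).$$
Since $m^2\delta_n/n\ge\nu_n\ge m/n$, the first term dominates both the second and the critical value. ∎

Parts (ii) and (iii) are proved in Appendix C. For (ii), a group of dependent variables is hidden by a second group whose members are pairwise but not mutually independent. The second group produces fluctuations of size $\nu_n$. The rate improves if we remove $T_\tau$ from (3.2), or if we restrict the alternatives.

**Theorem 4.2.** *Consider a sequence of distributions with $m\Delta\to\infty$ and $n^2\Delta\to\infty$.*

*(i) The power of $\phi_\alpha(Z_b)$ tends to one.*

*(ii) If the coordinates of $\mathbf X$ are conditionally i.i.d. given a latent variable, then the power of $\phi_\alpha(S_\tau)$ tends to one.*

By (i), a kernel of degree three attains the minimax rate as soon as $m\ge n^2$. Part (ii) covers, for example, Gaussian and $t$ distributions with a common nonnegative correlation.

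## 5. Other rank correlations

For a given sequence $m(n)\to\infty$, we call a statistic $S$ *omnibus* if $\beta_n(S,\epsilon)\to1$ for every fixed $\epsilon\in(0,2/3]$. The results of this section are proved in Appendix D.

### 5.1. Positive semidefinite kernels

Identity (2.2) is special to Kendall's tau, but its qualitative consequence is general.

**Theorem 5.1.** *If $h$ is non-degenerate and positive semidefinite, then $S_h$ is omnibus whenever $m,n\to\infty$.*

### 5.2. Comparison with Spearman's rho and the unbiased statistic

Under $H_0$, the statistics $S_\tau$, $T_\tau$ and $\frac49S_\rho$ differ by $o_P(m/n)$. This follows from (3.2), from (A.2) below, and from the pairwise independence of the summands. Under alternatives they behave very differently.

**Theorem 5.2.** *Let $m,n\to\infty$.*

*(i) $T_\tau$ is never omnibus.*

*(ii) $S_\rho$ is omnibus if and only if $m/n^2\to\infty$.*

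*(iii) $S_{\hat\rho}$ is not omnibus if $m=O(n^2)$.*

Part (iii) shows that positive semidefiniteness cannot be dropped from Theorem 5.1.

## 6. Discussion

Removing the bias of $S_\tau$ changes the alternatives that the test detects. The plug-in statistic responds to every form of pairwise dependence that is sufficiently widespread. A rejection by $S_\tau$ is therefore not, by itself, evidence that any population Kendall's tau is nonzero.

Our results concern the average $\Delta$. They give no guarantee against a few dependent pairs, or against dependence that leaves all pairs independent. We have determined the exact rate only for Kendall's tau. The rates for Spearman's rho and for general kernels remain open.

## Appendix A. Technical lemmas

We use three standard facts. For the first two, see Serfling (1980, Sections 5.2 and 5.3). They concern the average $U$ of a function $g$ of a fixed number of observations, taken over all tuples of distinct observations. The third is Lemma 2.1 of Leung and Drton (2018).

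* **(F1)** $\operatorname{Var}U\le Cn^{-1}\max_j\operatorname{Var}\mathbb E[g\mid\mathbf X_j]+Cn^{-2}\operatorname{Var}g$.
* **(F2)** If $g$ is bounded, then $U-\mathbb EU$ is $O(n^{-1/2})$ in $L^4$, and $U$ differs from its Hájek projection by $O(n^{-1})$ in $L^4$. The constants depend only on the degree and the bound.
* **(F3)** Among mutually independent variables, a rank statistic of a pair that is symmetric in the observations is independent of the data of either single variable. Such statistics for two different pairs are independent.

**Lemma A.1.** *Let $h$ be positive semidefinite. Along any sequence of distributions, the negative part of $T_h$ is $O_P(\nu_n)$, where $\nu_n=\min(m^{3/2}/n,m)$.*

*Proof.* Scale $h$ so that $h(\mathbf r,\mathbf r)=1$. The matrices $H_{\mathbf i}=(h^{(pq)}_{\mathbf i})_{p,q}$ are positive semidefinite with unit diagonal. Moreover, $2T_h+m$ is the average of $g=\operatorname{tr}(H_{\mathbf i}H_{\mathbf j})\in[0,m^2]$ over disjoint $\mathbf i,\mathbf j$. Hence $T_h\ge-m/2$, which settles the case $m\ge n^2$.

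Let $m\le n^2$. Write $\mathbb EH_{\mathbf i}=I_m+A$ and $t=\|A\|_F^2=2\,\mathbb ET_h$. Then $\operatorname{Var}g\le m^2\,\mathbb Eg=m^2(m+t)$. Given the observations in $\mathbf i$, the mean of $g$ is $m+\operatorname{tr}(H_{\mathbf i}A)$. By Cauchy–Schwarz,
$$\mathbb E\{\operatorname{tr}(H_{\mathbf i}A)\}^2\le\mathbb E\big[\operatorname{tr}(H_{\mathbf i})\operatorname{tr}(H_{\mathbf i}A^2)\big]=m(t+\operatorname{tr}A^3)\le m(t+t^{3/2}).$$
Here $m/n\le\min(\nu_n,\nu_n^{1/2})$, so (F1) gives
$$\operatorname{Var}(2T_h)\le C\big(\nu_nt+\nu_n^{1/2}t^{3/2}+\nu_n^2\big)\le C\nu_n^{1/2}(t+\nu_n)^{3/2}.$$
For $x\ge1$, Chebyshev's inequality now yields
$$P(2T_h\le-x\nu_n)\le\frac{C\nu_n^{1/2}(t+\nu_n)^{3/2}}{(t+x\nu_n)^2}\le\frac C{\sqrt x}.\qquad∎$$

**Lemma A.2.** *If $m\Delta\to\infty$ and $n^2\Delta\to\infty$, then $Z_{t^*}=(1+o_P(1))\,m^2\Delta/2$.*

*Proof.* The statistic $Q=\operatorname{av}_{p,q}t^{*(pq)}$ is a U-statistic with kernel $g=\sum_P(\operatorname{av}_p\sigma_P^{(p)})^2\in[0,1]$. Thus $\operatorname{Var}g\le\mathbb Eg=\bar\tau^*$.

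Put $\Gamma(\mathbf x;\mathbf y,\mathbf z)=\operatorname{av}_p\gamma(x^{(p)};y^{(p)},z^{(p)})$. We have $\mathbb E[e(X^{(p)};s)e(X^{(q)};t)]=G^{(pq)}(s,t)$ and $|e|\le1$. Hence, for every fixed $\mathbf x$,
$$\mathbb E\,\Gamma(\mathbf x;\mathbf X_2,\mathbf X_3)^2=\operatorname{av}_{p,q}G^{(pq)}(x^{(p)},x^{(q)})^2\le(3\bar R)^{1/2},$$
$$\mathbb E\,\Gamma(\mathbf X_2;\mathbf x,\mathbf X_3)^2\le\operatorname{av}_{p,q}\mathbb E\big|G^{(pq)}(X^{(p)},X^{(q)})\big|\le\bar D^{1/2}.$$
By Jensen's inequality, the second bound also holds for $\operatorname{av}_p\kappa(x^{(p)},X_3^{(p)})$. Integrating over $\mathbf x$ covers the terms of (2.3) that do not involve the first observation. So (2.3) and (2.4) give $0\le\mathbb E[g\mid\mathbf X_1]\le C(\bar\tau^*)^{1/2}$.

It follows that $\operatorname{Var}\mathbb E[g\mid\mathbf X_1]\le C(\bar\tau^*)^{3/2}$. By (F1),
$$\frac{\operatorname{Var}Q}{(\mathbb EQ)^2}\le\frac C{n(\bar\tau^*)^{1/2}}+\frac C{n^2\bar\tau^*}\longrightarrow0.$$
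Finally, $Z_{t^*}=m^2Q/2-m/3$ and $\bar\tau^*/\Delta\to1$. ∎

The negative results use the following distribution. Write $Y^{(p)}=2X^{(p)}-1$, and divide the variables into three independent groups.

* Group $\mathcal A$ has $m_1$ variables. Let $L$ be the Legendre polynomial of degree four on $[0,1]$, with $L(1)=1$. Then $|L|\le1$, $L(1-x)=L(x)$, and $L$ is orthogonal to all quadratics. Given a random sign $\xi$, the variables are i.i.d. with density $1+\xi L$.
* Group $\mathcal B$ has $m_2=2^l-1$ variables, indexed by the nonzero vectors $p\in\mathbb F_2^l$. Put $Y^{(p)}=(-1)^{p\cdot\omega}O^{(p)}$, where $\omega$ is uniform on $\mathbb F_2^l$ and the $O^{(p)}$ are uniform on $[0,1]$, all independent. This is the classical Walsh construction of pairwise independent variables.
* Group $\mathcal F$ consists of the remaining variables, which are i.i.d. uniform.

A pair within $\mathcal A$ has density $1+L(x)L(y)$, so its $\tau^*$ is a constant $\tau_0>0$. All other pairs are independent. Thus
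$$\Delta=\tau_0\,\frac{m_1(m_1-1)}{m(m-1)}.\tag{A.1}$$
Let $N$ be the number of pairs of observations $i<j$ with $\omega_i=\omega_j$, and let $\lambda=\mathbb EN=\binom n2/(m_2+1)$.

**Lemma A.3.** *Let $U$ be $\tau$, $\rho$ or $\hat\rho$. Put $c=2$ for $\tau$ and $c=3$ otherwise. Write $S_U=S^{\mathcal A}+S^{\mathcal B}+S'$, collecting the pairs within $\mathcal A$, the pairs within $\mathcal B$, and all other pairs. Then:*

*(a) $\displaystyle S^{\mathcal B}=\frac{c^2(m_2^2-1)}{16n^2}(N-\lambda)+O_P\Big(\frac{m_2}n+\Big(\frac{m_2}n\Big)^{3/2}\Big)$.*

*(b) $S'=O_P(m/n+m_1\sqrt m/n)$.*

*(c) $S^{\mathcal A}=O_P(m_1^2/n)$ for $\tau$, and $S^{\mathcal A}=O_P(m_1^2/n^2+m_1^{3/2}/n)$ for $\rho$ and $\hat\rho$.*

*Proof.* (a) For an independent pair, (F2) and (2.1) give $U^{(pq)}=\frac cn\sum_iY_i^{(p)}Y_i^{(q)}+O(n^{-1})$ in $L^4$. Squaring,
$$(U^{(pq)})^2-\mathbb E_0(U^{(pq)})^2=\frac{c^2}{n^2}\sum_{i\ne j}Y_i^{(p)}Y_i^{(q)}Y_j^{(p)}Y_j^{(q)}+E^{(pq)},\tag{A.2}$$
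where $E^{(pq)}$ has mean zero and variance $O(n^{-3})$. Within $\mathcal B$, the terms $E^{(pq)}$ and $E^{(p'q')}$ are independent unless $p,q,p',q'$ are linearly dependent. There are $O(m_2^3)$ such quadruples, so the remainders sum to $O_P((m_2/n)^{3/2})$.

Put $g_{ij}=\sum_{p<q}Y_i^{(p)}Y_i^{(q)}Y_j^{(p)}Y_j^{(q)}$, summing over $\mathcal B$. The sum $\sum_{p\ne0}(-1)^{p\cdot v}$ equals $m_2$ for $v=0$ and $-1$ otherwise. Hence
$$\tilde g_{ij}:=\mathbb E[g_{ij}\mid\omega_i,\omega_j]=\frac1{16}\sum_{p<q}(-1)^{(p+q)\cdot(\omega_i+\omega_j)}=\frac{m_2^2-1}{32}\Big\{I(\omega_i=\omega_j)-\frac1{m_2+1}\Big\}.$$
Furthermore,
$$\mathbb E(g_{ij}-\tilde g_{ij})^2=\sum_{p<q,\ p'<q'}\Big\{\big(\mathbb E\,Y^{(p)}Y^{(q)}Y^{(p')}Y^{(q')}\big)^2-\frac{I(p+q=p'+q')}{256}\Big\}.$$
The inner expectation is zero if $p+q\ne p'+q'$. If $p+q=p'+q'$ and the two pairs differ, they are disjoint and the expectation is $1/16$. So only identical pairs contribute, and the sum is $O(m_2^2)$.

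The kernel $g-\tilde g$ has conditional mean zero given either observation. Therefore $\sum_{i\ne j}(g_{ij}-\tilde g_{ij})=O_P(nm_2)$, and (a) follows.

(b) Each summand of $S'$ is centered and has variance $O(n^{-2})$. For $q\notin\mathcal A$, add up the summands indexed by $(p,q)$ with $p\in\mathcal A$. Given the data of $\mathcal A$, these partial sums are pairwise independent, and they are centered by (F3). Their total has variance $O(mm_1^2/n^2)$.

Any two of the remaining summands involve at most two variables of $\mathcal B$ and otherwise only variables of $\mathcal F$. By (F3) they are independent, so their total has variance $O(m^2/n^2)$.

(c) Take a pair within $\mathcal A$. Its law is invariant under reflection of either coordinate. Thus $\tau$, $\hat\rho$ and $\rho$ have mean zero, and they are $O(n^{-1/2})$ in $L^4$ by (F2). Markov's inequality gives the claim for $\tau$.

By (2.1), $\mathbb E|\hat\rho^2-\rho^2|=O(n^{-2})$, both here and under $H_0$. It therefore suffices to treat $\rho$. By reflection invariance, the conditional mean of the kernel of $\hat\rho$ given one observation is $Y^{(p)}Y^{(q)}$. Its variance is $1/9$, as under $H_0$, because $L$ is orthogonal to quadratics. Hence $\mathbb E\hat\rho^2$ and $\mathbb E\rho^2$ equal $1/n+O(n^{-2})$, and $\mathbb ES^{\mathcal A}=O(m_1^2/n^2)$.

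Given $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$, the normalized rank vectors of the variables in $\mathcal A$ are i.i.d. Their second moment matrix $\Sigma$ has trace one and rank at most $n-1$. So $\mathbb E[\rho^2\mid\boldsymbol\xi]=\|\Sigma\|_F^2\ge1/(n-1)$. Thus $\mathbb E[S^{\mathcal A}\mid\boldsymbol\xi]$ is nonnegative, and it is $O_P(m_1^2/n^2)$ by Markov's inequality. Finally, disjoint pairs are conditionally independent, so $\mathbb E\operatorname{Var}(S^{\mathcal A}\mid\boldsymbol\xi)=O(m_1^3/n^2)$. ∎

## Appendix B. Proofs for Section 2

*Proof of Lemma 2.1.* The indicator that $x$ lies between $y$ and $z$ is
$$I(y\le x)+I(z\le x)-2I(y\le x)I(z\le x)=2x(1-x)+(1-2x)\{e(y;x)+e(z;x)\}-2\gamma(x;y,z).$$
Integration gives $\kappa(x,y)=\frac13-\max(x,y)+\frac12(x^2+y^2)$. For $x\ne y$ it follows that
$$(1-2x)e(y;x)+(1-2y)e(x;y)=2\kappa(x,y)+\tfrac13-x(1-x)-y(1-y).$$
Substituting these identities into (2.2) proves (2.3).

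Put $\tilde\gamma_{i;jl}=\gamma_{i;jl}-\kappa_{jl}$. Both $\tilde\gamma$ and $\kappa$ integrate to zero in each argument, and
$$\sigma_{12|34}=\tilde\gamma_{1;34}+\tilde\gamma_{2;34}+\tilde\gamma_{3;12}+\tilde\gamma_{4;12}+2\kappa_{12}+2\kappa_{34}-\kappa_{13}-\kappa_{14}-\kappa_{23}-\kappa_{24}.$$
Evaluate this for variables $p$ and $q$. Terms involving different sets of observations are uncorrelated. Matching terms $\kappa$ have covariance $R^{(pq)}$, and matching terms $\tilde\gamma$ have covariance $D^{(pq)}-R^{(pq)}$. Hence $\mathbb E[\sigma_P^{(p)}\sigma_P^{(q)}]=4D^{(pq)}+8R^{(pq)}$. Summing over the three splits gives the equality in (2.4).

Finally, $G=G^{(pq)}$ is 1-Lipschitz in each argument and vanishes on the boundary of the unit square. Let $a=\|G\|_\infty$. The $\ell_1$-ball of radius $a$ around a maximizer of $|G|$ lies in the square. Therefore $R^{(pq)}\ge\int_0^a(a-r)^2\,4r\,dr=a^4/3$. ∎

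## Appendix C. Proofs for Section 4

*Proof of Theorem 4.1(iii).* With probability $\theta=2\sqrt{\epsilon_n}$, let all coordinates of $\mathbf X$ equal a single uniform variable. Otherwise let them be independent and uniform. Then $G^{(pq)}(s,t)=\theta\{\min(s,t)-st\}$ for $p\ne q$, so $R^{(pq)}=\theta^2/90$. By (2.4), $\Delta\ge\epsilon_n$. The law of the sample is within total variation distance $n\theta\to0$ of its null law. ∎

*Proof of Theorem 4.1(ii).* If $m/n^3$ is bounded away from zero, then $\delta_n=O(n^{-2})$ and part (iii) applies. We may thus assume $m=o(n^3)$, so that $\delta_n\sim n\nu_n/m^2$.

Use the distribution of Lemma A.3 with
$$m_1=\big\lceil m\sqrt{\epsilon_n/\tau_0}\,\big\rceil+1.\tag{C.1}$$
Then $\Delta\ge\epsilon_n$ by (A.1), while $m_1=o(m)$ and $m_1^2=o(n\nu_n)$. By Lemma A.3, both $S^{\mathcal A}+S'$ and the critical value are $O_P(\eta_n)$, where
$$\eta_n=(m_1^2+m)/n=o(\nu_n).$$

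*Case $m/n^2\to\infty$.* Choose $m_2+1\in(m/4,m/2]$. Then $\lambda\to0$, so $P(N=0)\to1$. Since $m=o(n^3)$, the remainder in Lemma A.3(a) is $o_P(m_2)$. Hence $S_\tau/m_2\to-1/8$ in probability, and the power tends to zero.

*Case $m=O(n^2)$.* Choose $m_2=o(m)$ large enough that $\eta_n=o(m_2^{3/2}/n)$. Then $m_2\to\infty$ and $\lambda\to\infty$.

The variable $N$ counts the monochromatic edges of a complete graph whose vertices receive independent uniform colors from a set of size $m_2+1$. When the number of colors and the expected count both diverge, $(N-\lambda)/\sqrt\lambda\Rightarrow\mathcal N(0,1)$ (Bhattacharya et al., 2017, Theorem 1.2). Lemma A.3(a) then gives, with $U=\tau$,
$$nS_U/m_2^{3/2}\ \Longrightarrow\ \mathcal N(0,c^4/512).\tag{C.2}$$
On this scale the critical value tends to zero, so the power tends to $1/2$. ∎

*Proof of Theorem 4.2.* (i) By Theorem 3.1 and Lemma A.2, $Z_b\ge(1+o_P(1))m^2\Delta/8$. This dominates the critical value, which is $O(m/\sqrt n)$.

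(ii) By (1.1) and Lemma A.2, it suffices to show that the negative part of $T_\tau$ is $O_P(m/n)$. Let $\theta=\mathbb E\tau^{(12)}$. By (F1),
$$v:=\operatorname{Var}V_0^{(12)}\le C(\theta^2/n+1/n^2).$$
The statistic $T_\tau$ has mean $\binom m2\theta^2$ and standard deviation at most $\binom m2\sqrt v$. If $n\theta^2\to\infty$, then $P(T_\tau>0)\to1$. We may therefore assume that $n\theta^2$ is bounded, so that $v=O(n^{-2})$.

Write $V_0^{(pq)}=\langle\Phi_p,\Phi_q\rangle$, where $\Phi_p$ is the normalized vector of the products $\varphi(\mathbf r_{\mathbf i}^{(p)})\varphi(\mathbf r_{\mathbf j}^{(p)})$ over disjoint $\mathbf i,\mathbf j$. Given the $n$ latent variables, the $\Phi_p$ are i.i.d., say with mean $\mu$ and covariance matrix $\Sigma$. Put $\tilde\Phi_p=\Phi_p-\mu$. Since $\|\Sigma\|_F^2$ is the conditional variance of the degenerate part of $\langle\Phi_1,\Phi_2\rangle$, we have $\mathbb E\|\Sigma\|_F^2\le v$.

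Let $x$ be the coordinate of $\sum_p\tilde\Phi_p$ in the direction of $\mu$, with $x=0$ if $\mu=0$. Completing the square,
$$T_\tau=\binom m2\|\mu\|^2+(m-1)\|\mu\|x+\sum_{p<q}\langle\tilde\Phi_p,\tilde\Phi_q\rangle\ \ge\ -\frac{x^2}2+\sum_{p<q}\langle\tilde\Phi_p,\tilde\Phi_q\rangle.$$
Each term on the right has conditional absolute mean at most $m\|\Sigma\|_F$. The negative part of $T_\tau$ thus has mean at most $2m\sqrt v=O(m/n)$. ∎

## Appendix D. Proofs for Section 5

*Proof of Theorem 5.1.* Scale $h$ so that $h(\mathbf r,\mathbf r)=1$, and take distributions with $\Delta\ge\epsilon$.

As a function of two rank vectors, $V_c$ is a positive semidefinite $n!\times n!$ matrix, by the Schur product theorem. Its row sums are constant, so it remains positive semidefinite after its mean entry $\zeta_c^h$ is subtracted. Hence every inner sum in (3.1) is at least $-m/2$. Since $w_c=O(n^{-c})$, Lemma A.1 gives
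$$S_h\ge\tfrac12w_1m^2Q-O_P(\nu_n),\qquad Q=\operatorname{av}_{p,q}\big(V_1^{(pq)}-\zeta_1^h\big).$$
Here $w_1\sim k^2/n$ and $\nu_n=o(m^2/n)$. Also $Q-\mathbb EQ=o_P(1)$ by (F2). It remains to bound $\mathbb EQ$ away from zero.

The functions $\mathbf r\mapsto\langle\varphi(\mathbf r),\mathbf c\rangle$ form the column space of $h$. This space is invariant under permutations of the entries of $\mathbf r$. Averaging over the permutations of entries $2,\dots,k$ therefore produces members of the space that depend only on $r_1$. If all these averages vanished, then $\varphi$ would have conditional mean zero given the first observation, and $h$ would be degenerate. So there is a unit vector $\mathbf c$ with $\langle\varphi(\mathbf r),\mathbf c\rangle=a(r_1)$, where $a$ is nonzero and has mean zero.

Let $\mathbf i=(1,2,\dots,k)$, $\mathbf j=(1,k+1,\dots,2k-1)$ and $\Psi_p=\varphi(\mathbf r_{\mathbf i}^{(p)})\otimes\varphi(\mathbf r_{\mathbf j}^{(p)})$. The mean of $\Psi_p$ depends neither on $p$ nor on the distribution, and its squared norm is $\zeta_1^h$. Projecting on $\mathbf c\otimes\mathbf c$,
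$$\mathbb EQ=\mathbb E\big\|\operatorname{av}_p(\Psi_p-\mathbb E\Psi_p)\big\|^2\ge\operatorname{Var}\Big(\operatorname{av}_p\,a(r^{(p)}_{\mathbf i,1})\,a(r^{(p)}_{\mathbf j,1})\Big).\tag{D.1}$$

Given $X_1^{(p)}=t$ and $X_2^{(p)}=y$, the mean of $a(r_{\mathbf i,1}^{(p)})$ is a function of $t$ plus $J(t)e(y;t)$, where
$$J(t)=\sum_{j=0}^{k-2}\{a(j+2)-a(j+1)\}\binom{k-2}jt^j(1-t)^{k-2-j}.$$
This polynomial is nonzero because $a$ is not constant. In the Hoeffding decomposition of the last average in (D.1), the component for observations $2$ and $k+1$ is thus
$$\operatorname{av}_p\int_0^1J(t)^2\,e(X_2^{(p)};t)\,e(X_{k+1}^{(p)};t)\,dt.$$
The variance in (D.1) is at least the second moment of this component. For every $\eta>0$, therefore,
$$\mathbb EQ\ge\operatorname{av}_{p,q}\iint J(s)^2J(t)^2G^{(pq)}(s,t)^2\,ds\,dt\ge\eta^4(\bar R-2\ell_\eta),$$
where $\ell_\eta$ is the Lebesgue measure of $\{t\in[0,1]:|J(t)|<\eta\}$. By (2.5), $\bar R\ge\epsilon^2/C$. Since $\ell_\eta\to0$ as $\eta\to0$, a small fixed $\eta$ completes the proof. ∎

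*Proof of Theorem 5.2(i).* Put all variables in group $\mathcal A$, so that $\Delta=\tau_0$. Given $\boldsymbol\xi$, all entries of the data matrix are independent and symmetric about $1/2$. Hence $V_0^{(pq)}$ has conditional mean zero given $\boldsymbol\xi$ and all variables other than $q$. The summands of $T_\tau$ are therefore centered and uncorrelated.

Since $\mathbb E\tau^{(pq)}=0$, each summand has variance $O(n^{-2})$ by (F1). So $\operatorname{Var}T_\tau=O(m^2/n^2)$. The critical value is a positive multiple of $m/n$, and Cantelli's inequality bounds the power away from one. ∎

*Proof of necessity in Theorem 5.2(ii), and of (iii).* Let $U$ be $\rho$ or $\hat\rho$, and pass to a subsequence with $m=O(n^2)$. If $S_U$ were omnibus, a diagonal argument would give a sequence $\epsilon_n\to0$ with $\beta_n(S_U,\epsilon_n)\to1$.

Choose $m_1=o(m)$ by (C.1). By Lemma A.3, both $S^{\mathcal A}+S'$ and the critical value are $O_P(\eta_n)$, where now
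$$\eta_n=\frac{m_1^2}{n^2}+\frac{m_1\sqrt m}n+\frac mn=o\Big(\frac{m^{3/2}}n\Big).$$
Choosing $m_2$ as for (C.2), we obtain the same convergence. The power then tends to $1/2$, a contradiction. ∎

*Proof of sufficiency in Theorem 5.2(ii).* Let $m/n^2\to\infty$ and $\Delta\ge\epsilon$. Give $\mathbb R^m$ the inner product $\langle x,y\rangle=\operatorname{av}_px^{(p)}y^{(p)}$, and define vectors $u_i,\hat u_i$ by
$$u_i^{(p)}=X_i^{(p)}-\frac12,\qquad\hat u_i^{(p)}=\frac1{2(n-1)}\sum_{j\ne i}\operatorname{sgn}\big(X_i^{(p)}-X_j^{(p)}\big).$$
Then $\mathbb E\|\hat u_i-u_i\|^2=O(1/n)$. With $c_n=12(n-1)/(n+1)$, we have $\rho^{(pq)}=\frac{c_n}n\sum_i\hat u_i^{(p)}\hat u_i^{(q)}$.

As in the bound of Welch (1974), we pass from the Gram matrix of the variables to that of the observations. The matrix $(c_n\langle\hat u_i,\hat u_j\rangle)_{i,j}$ has trace $n$, zero row sums, and squared Frobenius norm $n^2\operatorname{av}_{p,q}(\rho^{(pq)})^2$. Subtract $\frac n{n-1}(I_n-\mathbf 1\mathbf 1^\top/n)$ from it and call the result $F$. Then
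$$\|F\|_F^2=n^2\Big\{\operatorname{av}_{p,q}(\rho^{(pq)})^2-\frac1{n-1}\Big\},\qquad\text{so}\qquad 2S_\rho\ge\frac{m^2}{n^2}\|F\|_F^2-m.$$
It suffices to show that $\|F\|_F$ exceeds a positive constant with probability tending to one. Put
$$\chi_n=\sup_{\|y\|=1}\mathbb E\langle u_1,y\rangle^2,\qquad\psi_n=\mathbb E\big(12\|u_1\|^2-1\big)^2.$$

*Case 1: $\chi_n$ is bounded away from zero.* For a maximizer $y$, we have $n^{-1}\sum_i\langle\hat u_i,y\rangle^2=\chi_n+o_P(1)$. The largest eigenvalue of $F$ therefore diverges in probability.

*Case 2: $\psi_n$ is bounded away from zero.* Since $F_{ii}=c_n\|\hat u_i\|^2-1$, we have $n^{-1}\sum_iF_{ii}^2=\psi_n+o_P(1)$. Again $\|F\|_F$ diverges.

*Case 3: $\chi_n\to0$ and $\psi_n\to0$.* By averaging, we can choose $q$ and $s$ such that the functions $H_p(t)=G^{(pq)}(t,s)$ satisfy
$$\Lambda:=\operatorname{av}_p\int_0^1H_p(t)^2\,dt\ge\bar R\ge\epsilon^2/C.$$
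Put $f_i=e(X_i^{(q)};s)$. Then $|f_i|\le1$, $\mathbb Ef_i=0$ and $H_p(t)=\mathbb E[f_1I(X_1^{(p)}\le t)]$. With $K=n^{-1/2}\sum_if_i\hat u_i$,
$$\|F\|_F\ge n^{-1}f^\top Ff=c_n\|K\|^2-\mathbb Ef_1^2+o_P(1).\tag{D.2}$$

Each coordinate of $n^{-1/2}K$ is a U-statistic with kernel $f_1\operatorname{sgn}(X_1^{(p)}-X_2^{(p)})/2$. Define
$$\mu=\mathbb E[f_1u_1],\qquad a_i=f_iu_i-\mu,\qquad d_i^{(p)}=-H_p(X_i^{(p)})-\mu^{(p)}.$$
The vectors $a_i$ and $d_i$ are the centered projections of this kernel. Put $A=n^{-1/2}\sum_ia_i$ and $A'=n^{-1/2}\sum_id_i$, both of norm $O_P(1)$. By (F2),
$$K=\sqrt n\,\mu+A+A'+o_P(1).$$
If $\sqrt n\|\mu\|\to\infty$, then (D.2) diverges. We may thus assume that $\sqrt n\|\mu\|$ is bounded. Dropping the term $\|\sqrt n\mu+A'\|^2$ from the expansion of $\|K\|^2$ gives
$$\|K\|^2\ge2\langle A,\sqrt n\mu\rangle+\frac1n\sum_{i\ne j}\langle a_i,a_j+2d_j\rangle+\frac1n\sum_i\langle a_i,a_i+2d_i\rangle-o_P(1).$$

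For every $y$, we have $\mathbb E\langle a_1,y\rangle^2\le\chi_n\|y\|^2$. The first two terms thus have second moments $O(\chi_n)$ and are negligible. The third differs by $o_P(1)$ from
$$\mathbb E\langle a_1,a_1+2d_1\rangle=\mathbb E\big[f_1^2\|u_1\|^2\big]-2\operatorname{av}_p\int_0^1\big(t-\tfrac12\big)H_p(t)\,dH_p(t)+o(1).$$
Since $\psi_n\to0$, the first term on the right is $\mathbb Ef_1^2/12+o(1)$. Each $H_p$ is Lipschitz and vanishes at $0$ and $1$, so integration by parts shows that the second term, with its sign, equals $\Lambda$.

Substituting into (D.2) gives $\|F\|_F\ge12\Lambda-o_P(1)$, as required. ∎
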